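\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dfz}{\triangleq}
\newcommand{\F}{\bm{\mathcal{F}}}
\newcommand{\pto}{\stackrel{\textnormal{p}}{\longrightarrow}}

\begin{document}

\title{A Random-Walk Proof of Consistent Tomography under Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matta and Sayed proved that the links among the observable agents of a large
diffusion network can be inferred from the outputs of those agents alone: over
Erd\H{o}s--R\'enyi graphs with symmetric weights, a one-step predictor that
ignores the hidden agents classifies almost all interacting pairs and almost all
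non-interacting pairs correctly. This article gives a short, self-contained proof
of their theorem under its original hypotheses. The proof rests on one
observation: each row of the predictor is the distribution of the place where a
random walk is {\em first found in the observable set at an odd time}. The two
estimates needed for consistency can be read off this description, with no
partitioned-matrix calculation, and a counting argument finishes the proof. As a
by-product, under an upper bound on the weights, the {\em largest} scaled error
is shown to vanish throughout the sparse connected regime. This removes the
independence approximation from the higher order analysis of Matta and Sayed.
\end{abstract}

\begin{IEEEkeywords}
Network tomography, diffusion networks, Granger estimator, random walk,
first-entrance decomposition, Erd\H{o}s--R\'enyi model.
\end{IEEEkeywords}

\section{Introduction}
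\IEEEPARstart{T}{he} agents of an adaptive network learn from streaming data by
repeatedly averaging their states with those of their neighbors~\cite{Sayed}.
Their outputs therefore carry a trace of the graph that links them, and
{\em network tomography} seeks to recover the graph from this trace.

In a large network, an observer can usually probe only some of the agents. Two
probed agents may then appear to be related merely because information travels
between them through hidden ones. It is thus remarkable that, as shown by Matta
and Sayed~\cite{MS}, an observer who proceeds as if the hidden agents did not
exist is asymptotically right. The purpose of this article is to give a simple
reason for this fact.

\subsection{Related Work}
The result that we reprove is Theorem~2 of~\cite{MS} (we use the numbering of the
arXiv version). Its core is a deterministic bound on the error caused by the
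hidden agents~\cite[Th.~1]{MS}. That bound is obtained in three stages. The
inversion formula for partitioned matrices gives a closed form for the error; a
Neumann series for the hidden block gives its sign; and a cancellation identity
for an auxiliary matrix controls its row sums.

Later works, partly surveyed in~\cite{Survey}, reach stronger conclusions under
other hypotheses. In~\cite{SMS}, the observable set has fixed size and the graph
obeys an additional sparsity condition. In~\cite{MSS}, exact recovery is derived
from the closed form of~\cite{MS}, for a narrower class of weights and for average
degrees that grow faster than the logarithm of the network size. In~\cite{CMS},
preferential attachment graphs are treated. In~\cite{CWS}, the error is removed by
switching to another estimator, built from the correlations at lags one and three.
None of these results contains the theorem of~\cite{MS}, and we know of no earlier
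proof of it that is simpler than the original.

The tool that we use is classical. Splitting the visits of a Markov chain to a set
according to the first entrance is a basic device of potential theory~\cite{KSK}.
The closest precedent is due to Dynkin~\cite{Dynkin} (see also~\cite{Khare}): when
the covariance of a Gaussian field is the Green function of a Markov process, its
prediction coefficients are hitting probabilities. The Markov chain meaning of
Schur complements is also well known~\cite{Meyer}. What we add is the odd-time
version of this idea, which fits prediction across one step of a diffusion
network, and its application to tomography.

\subsection{Main Result}
We show that the entries of the estimator of~\cite{MS} are probabilities
(Theorem~\ref{th:walk}). The three stages recalled above are then replaced by two
remarks. An estimated weight is at least the true weight, because a walk may
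arrive in one step. The estimated weights in a row add up to at most one, because
they are probabilities of disjoint events. Consistency (Theorem~\ref{th:main})
follows by counting. This last step keeps the row count and the first-moment bound
of~\cite{MS}, arranged so that a single application of Chebyshev's inequality
suffices.

{\em The entire proof consists of Appendix~\ref{app:walk},
Corollary~\ref{cor:two} and Appendix~\ref{app:main}.} It uses the Markov property
and the inequalities of Markov and Chebyshev, and it quotes no result
from~\cite{MS}. Sections~\ref{sec:higher} and~\ref{sec:ex} are not needed for it.
They show that the same description answers two questions raised in the
conclusions of~\cite{MS}, including for logarithmic average degrees.

{\em Notation.} Random quantities are in boldface. The $(i,j)$-th entry of a matrix
$Z$ is $z_{ij}$ or $[Z]_{ij}$. The principal sub-matrix indexed by a set $\Omega$ is
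$[Z]_\Omega$, and it keeps the labels of $\Omega$. Euler's number is $\eu$. The symbol
$\pto$ stands for convergence in probability as $N\to\infty$.

\section{The Problem}

\subsection{The Diffusion Model}
The outputs of $N$ agents at time $n$ form a vector $\bm{y}_n$ that obeys
\begin{equation}
\bm{y}_n=A\,\bm{y}_{n-1}+\mu\,\bm{x}_n,\qquad \bm{y}_0=0.
\end{equation}
Here $\mu\in(0,1)$ is a fixed step-size, and the entries of the data vectors
$\bm{x}_1,\bm{x}_2,\dots$ are i.i.d.\ with mean zero and variance one. As
in~\cite{MS}, the {\em combination matrix} $A$ is symmetric and nonnegative, and
each of its rows adds up to $1-\mu$.

Since $\bm{y}_n=\mu\sum_{t=0}^{n-1}A^t\bm{x}_{n-t}$ and $A=A^T$, the steady-state
correlation matrices $R_0\dfz\lim_n\E[\bm{y}_n\bm{y}_n^T]$ and
$R_1\dfz\lim_n\E[\bm{y}_n\bm{y}_{n-1}^T]=AR_0$, computed for a given $A$, are
\begin{equation}
\boxed{
R_0=\mu^2(I+A^2+A^4+\cdots),\qquad R_1=\mu^2(A+A^3+A^5+\cdots)
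}
\label{eq:series}
\end{equation}

\subsection{Tomography from Partial Observations}
With access to all agents, one would compute $A=R_1R_0^{-1}$. The observer has
access only to a deterministic set $\Omega\subset\{1,\dots,N\}$ of $K\geq 2$ agents,
and applies the same formula to the available correlations. The result is the
truncated one-step predictor, or Granger estimator:
\begin{equation}
\boxed{
\hat A\dfz[R_1]_\Omega\,([R_0]_\Omega)^{-1}
}
\label{eq:est}
\end{equation}
The inverse exists because $R_0$ is positive definite by~(\ref{eq:series}). The
question is whether $\hat a_{ij}$ reveals which pairs $i\neq j$ in $\Omega$ have
$a_{ij}>0$, despite the error $e_{ij}\dfz\hat a_{ij}-a_{ij}$.

\section{Error Caused by the Hidden Agents}
Fix $A$, and consider the following random walk $\bm{w}_0,\bm{w}_1,\dots$ From agent
$\ell$, it moves to agent $m$ (possibly $m=\ell$) with probability $a_{\ell m}$. With
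the remaining probability $\mu$, it leaves the network forever. Writing $\P_i$ for
the law of the walk started at $i$, we have $\P_i[\bm{w}_t=j]=[A^t]_{ij}$.

Up to the factor $\mu^2$, the matrix $R_0$ in~(\ref{eq:series}) counts the expected
visits of the walk at {\em even} times, and $R_1$ counts those at {\em odd} times.
This suggests looking at
\begin{equation}
\bm{T}\dfz\min\{t\in\{1,3,5,\dots\}:\ \bm{w}_t\in\Omega\},
\end{equation}
with $\bm{T}=\infty$ if there is no such time.

\begin{theorem}[The estimator is a hitting distribution]
\label{th:walk}
For all $i,j\in\Omega$:
\begin{equation}
\boxed{
\hat a_{ij}=\P_i[\bm{T}<\infty,\ \bm{w}_{\bm{T}}=j]
}
\label{eq:hit}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:walk}.
\end{IEEEproof}

\begin{corollary}[Sign and total size of the errors]
\label{cor:two}
For all $i,j\in\Omega$:
\begin{equation}
\boxed{
\hat a_{ij}\geq a_{ij},\qquad \sum_{\ell\in\Omega}\hat a_{i\ell}\leq 1-\mu
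}
\label{eq:two}
\end{equation}
\end{corollary}
\begin{IEEEproof}
The event in~(\ref{eq:hit}) contains $\{\bm{w}_1=j\}$, which has probability $a_{ij}$.
The row sum equals $\P_i[\bm{T}<\infty]$, and $\bm{T}<\infty$ requires that the walk
remain in the network at its first step.
\end{IEEEproof}

Corollary~\ref{cor:two} contains~\cite[Th.~1]{MS}. It says that the hidden agents
never weaken a true link, and that they have only a bounded amount of weight with
which to create false ones.

\section{Model for the Interacting Agents}
We now state the probabilistic hypotheses, which are those of~\cite{MS}.

\subsection{Random Interaction Graph}
Let $\bm{G}$ be a symmetric $N\times N$ matrix with $\bm{g}_{ii}=1$, whose entries above
the diagonal are independent Bernoulli variables with mean $p_N$. We speak of the
$\mathscr{G}^\star(N,p_N)$ model when
\begin{equation}
p_N=\frac{\ln N+c_N}{N},\qquad c_N\to\infty,\qquad p_N\to 0.
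\label{eq:regime}
\end{equation}
A {\em combination policy} maps $\bm{G}$ to a combination matrix $\bm{A}$ such that
$\bm{a}_{ij}>0$ exactly when $\bm{g}_{ij}=1$. In that case, $i$ and $j$ are said to
{\em interact}.

\subsection{Admissible Combination Policies}
An agent shares its weight among roughly $Np_N$ neighbors, so that $Np_N$ is the
natural scaling for the weights. For $\tau>0$, a policy is in the
{\em class $\mathscr{C}_\tau$} if there is a sequence $\epsilon_N\to0$ such that, for all
$i\neq j$:
\begin{equation}
\P[Np_N\bm{a}_{ij}\leq\tau\mid\bm{g}_{ij}=1]\leq\epsilon_N.
\label{eq:class}
\end{equation}
No upper bound on the individual weights is imposed.

\section{Consistent Tomography}
Consider the $K(K-1)$ ordered pairs $(i,j)$ of distinct agents in $\Omega$. For
$b\in\{0,1\}$, let $\bm{N}_b$ be the number of pairs with $\bm{g}_{ij}=b$, and let
$\bm{N}_b(\alpha)$ be the number of those that also satisfy
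$Np_N\hat{\bm{a}}_{ij}\leq\alpha$. The empirical distributions of the scaled estimates
over the two classes are
\begin{equation}
\F_b(\alpha)\dfz\frac{\bm{N}_b(\alpha)}{\bm{N}_b},\qquad b\in\{0,1\},
\end{equation}
with the convention $\F_b(\alpha)=1/2$ if $\bm{N}_b=0$.

\begin{theorem}[Consistent tomography, Matta and Sayed]
\label{th:main}
Assume the $\mathscr{G}^\star(N,p_N)$ model, a policy in $\mathscr{C}_\tau$, and
$K/N\to\xi\in(0,1)$. Then:
\begin{equation}
\boxed{
\F_0(\epsilon)\pto 1\quad\forall\epsilon>0,\qquad 1-\F_1(\tau)\pto 1
}
\label{eq:main}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The scaled estimates thus form two clusters, one near zero and one above $\tau$.
Each cluster is explained by one inequality in~(\ref{eq:two}). The interacting pairs
lie above $\tau$ because their true weights do. The non-interacting pairs lie near
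zero because a row has room for at most $Np_N/\epsilon$ scaled entries above
$\epsilon$, which is a vanishing fraction of its $K$ entries.

\section{Higher Order Analysis}
\label{sec:higher}
The interacting pairs are themselves a fraction of order $p_N$ of all pairs.
Theorem~\ref{th:main} therefore leaves open whether false links are rare in
comparison with true ones. To address this point, the following property is
introduced in~\cite{MS}, where $\bm{d}_i\dfz\sum_{\ell=1}^N\bm{g}_{i\ell}$ is the degree of
agent $i$.

{\em Property P1.} For some constant $\kappa$, we have
$\bm{a}_{ij}\leq\kappa\,\bm{g}_{ij}/\bm{d}_i$ whenever $i\neq j$.\hfill$\square$

Assuming P1 and invariance of the policy under relabeling, it is argued
in~\cite[Prop.~1]{MS} that $(1-\F_0(\epsilon))/p_N\pto0$, by treating certain dependent
matrix entries as independent. The authors ask whether this approximation can be
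avoided, and whether the largest error vanishes. Both questions are answered
in~\cite{MSS}, for the class of weights considered there, when
$Np_N/\ln N\to\infty$. The random walk covers the whole regime~(\ref{eq:regime}), under
P1 alone.

\begin{proposition}[Vanishing of the largest error]
\label{prop:max}
Assume the $\mathscr{G}^\star(N,p_N)$ model and property P1. Then, for observable sets
of any size $K\geq2$:
\begin{equation}
\boxed{
Np_N\max_{i,j\in\Omega,\ i\neq j}\bm{e}_{ij}\pto0
}
\label{eq:max}
\end{equation}
Consequently, for every $\epsilon>0$ we have $\P[\F_0(\epsilon)=1]\to1$ and, in particular,
$(1-\F_0(\epsilon))/p_N\pto0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:max}.
\end{IEEEproof}

\section{Illustrative Examples}
\label{sec:ex}
Let $\bm{d}_{\max}\dfz\max_i\bm{d}_i$. The Laplacian rule with parameter
$\lambda\in(0,1]$ and the Metropolis rule set, respectively, for $i\neq j$:
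\begin{equation}
\bm{a}_{ij}=\frac{(1-\mu)\lambda\,\bm{g}_{ij}}{\bm{d}_{\max}},\qquad
\bm{a}_{ij}=\frac{(1-\mu)\,\bm{g}_{ij}}{\max(\bm{d}_i,\bm{d}_j)}.
\end{equation}
The diagonal is fixed by the row sums. For the Metropolis rule, put $\lambda=1$.

\begin{corollary}[Exact recovery]
Assume the $\mathscr{G}^\star(N,p_N)$ model and either rule, and fix
$0<\epsilon\leq(1-\mu)\lambda/\eu$. With probability tending to one, the pairs $i\neq j$
in $\Omega$ with $Np_N\hat{\bm{a}}_{ij}>\epsilon$ are exactly the interacting ones.
\end{corollary}
\begin{IEEEproof}
Both rules satisfy P1 with $\kappa=1$, so Proposition~\ref{prop:max} excludes false
links. Next, as in~\cite[Lemma~1]{MS}, the union and Chernoff bounds give
\begin{equation}
\P[\bm{d}_{\max}\geq\eu Np_N]
\leq N\eu^{-\eu Np_N}\,\E[\eu^{\bm{d}_1}]
\leq N\eu^{-\eu Np_N}\,\eu^{1+(\eu-1)Np_N}=\eu^{1-c_N}\to0.
\end{equation}
Outside this event, every interacting pair satisfies
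$\hat{\bm{a}}_{ij}\geq\bm{a}_{ij}\geq(1-\mu)\lambda/\bm{d}_{\max}>\epsilon/(Np_N)$.
\end{IEEEproof}

\section{Concluding Remarks and Open Issues}
Over a symmetric diffusion network, the truncated predictor is a matrix of hitting
probabilities, and this fact accounts for its consistency. The closed form
of~\cite{MS} for the error can be recovered by splitting~(\ref{eq:hit}) according to
the value of $\bm{T}$, but the proof has no need for it.

Symmetry enters Theorem~\ref{th:walk} only through~(\ref{eq:series}). For an asymmetric
matrix, $R_0=\mu^2\sum_tA^t(A^t)^T$ no longer counts the visits of our walk, and the
argument does not apply. It would be interesting to find a substitute, since the
experiments in~\cite{MS} suggest that the two clusters persist. Like the theorem that
it reproves, this article also assumes exact correlations. The effect of estimating
them from finitely many samples is examined in~\cite{MSS}.

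\appendices

\section{}
\label{app:walk}
\begin{IEEEproof}[Proof of Theorem~\ref{th:walk}]
Let $Q$ be the matrix, indexed by $\Omega$, of the probabilities in~(\ref{eq:hit}). Take
$i,j\in\Omega$ and an odd $t$. If $\bm{w}_t=j$, then $\bm{T}\leq t$. Splitting according to
the values of $\bm{T}$ and $\bm{w}_{\bm{T}}$, the Markov property gives
\begin{equation}
[A^t]_{ij}=\sum_{\substack{s\leq t\\ s\textnormal{ odd}}}\ \sum_{\ell\in\Omega}
\P_i[\bm{T}=s,\ \bm{w}_s=\ell]\,[A^{t-s}]_{\ell j}.
\end{equation}
Sum over all odd $t$. The terms are nonnegative and, for each $s$, the exponent $t-s$
runs through $0,2,4,\dots$ By~(\ref{eq:series}), the result is
$[R_1]_\Omega=Q\,[R_0]_\Omega$, that is, $Q=\hat A$.
\end{IEEEproof}

\section{}
\label{app:main}
\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Write $p=p_N$ and $M=K(K-1)$. The hypotheses give $p\to0$, $KN/M\to1/\xi$ and
$Mp\to\infty$.

{\em Non-interacting pairs.} By~(\ref{eq:two}), each row of $\hat{\bm{A}}$ is nonnegative
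with sum at most one, so at most $Np/\epsilon$ of its entries exceed $\epsilon/(Np)$. A pair
not counted by $\bm{N}_0(\epsilon)$ either interacts or carries such an entry. Hence
$M-\bm{N}_0(\epsilon)\leq\bm{N}_1+KNp/\epsilon$. Since $\F_0(\epsilon)\geq\bm{N}_0(\epsilon)/M$
always holds, and $\E[\bm{N}_1]=Mp$, we get
\begin{equation}
\E[1-\F_0(\epsilon)]\leq p+\frac{KN}{M}\,\frac{p}{\epsilon}\to0.
\label{eq:F0}
\end{equation}

{\em Interacting pairs.} Since $\hat{\bm{a}}_{ij}\geq\bm{a}_{ij}$,
condition~(\ref{eq:class}) gives $\E[\bm{N}_1(\tau)]\leq Mp\,\epsilon_N$. The count $\bm{N}_1$ is
twice a binomial variable with parameters $M/2$ and $p$, so its variance is at most
$2Mp$. Bound $\F_1(\tau)$ by $\bm{N}_1(\tau)/(Mp/2)$ if $\bm{N}_1\geq Mp/2$, and by one
otherwise. Chebyshev's inequality yields
\begin{equation}
\E[\F_1(\tau)]\leq2\epsilon_N+\P[\bm{N}_1<Mp/2]\leq2\epsilon_N+\frac{8}{Mp}\to0.
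\label{eq:F1}
\end{equation}
By Markov's inequality, (\ref{eq:F0}) and~(\ref{eq:F1}) imply~(\ref{eq:main}).
\end{IEEEproof}

\section{}
\label{app:max}
We control the error through the largest two-hop weight:
\begin{equation}
\theta\dfz\max_{m\neq j}\ \sum_{\ell\neq m,j}a_{m\ell}\,a_{\ell j},
\end{equation}
where the indices range over all $N$ agents. The idea of using this quantity comes
from~\cite{MSS,CMS}. The random walk reduces the required estimate to a union bound.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:max}]
Write $p=p_N$ and $D=Np$. By~(\ref{eq:regime}), $D\to\infty$, and $N\leq\eu^D$ for large $N$.

{\em Step 1: the error is at most $\theta/\mu^2$.} Fix $A$ and $i\neq j$ in $\Omega$. By
Theorem~\ref{th:walk},
\begin{equation}
e_{ij}=\P_i[3\leq\bm{T}<\infty,\ \bm{w}_{\bm{T}}=j].
\end{equation}
On this event, the walk goes from $i$ to a hidden agent and later reaches $j$. It thus
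changes position at least twice up to its first arrival at $j$. Consider the last two
of these changes. The walk is at some agent $m$ at some time $t\geq0$, moves to an agent
$\ell$, rests there for $s\geq0$ steps, and moves to $j$, with $m,\ell,j$ distinct. Since
$a_{\ell\ell}\leq1-\mu$ and $\sum_m[A^t]_{im}=(1-\mu)^t$, the union bound gives
\begin{equation}
e_{ij}\leq\sum_{t,s\geq0}\ \sum_{m\neq j}[A^t]_{im}
\sum_{\ell\neq m,j}a_{m\ell}\,(a_{\ell\ell})^s\,a_{\ell j}
\leq\theta\sum_{t,s\geq0}(1-\mu)^{t+s}=\frac{\theta}{\mu^2}.
\label{eq:theta}
\end{equation}

{\em Step 2: all off-diagonal weights are small.} Let $i\neq j$. Given $\bm{g}_{ij}=1$, we have
$\bm{d}_i+\bm{d}_j=4+\bm{\beta}$, where $\bm{\beta}$ is binomial with parameters $2N-4$ and $p$.
Using $2(1-\eu^{-2})>1.7$, we get
\begin{equation}
\P[\bm{\beta}\leq D/5]\leq\eu^{0.4D}\,\E[\eu^{-2\bm{\beta}}]
\leq\eu^{0.4D-(2N-4)p(1-\eu^{-2})}\leq\eu^{4-1.3D}.
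\end{equation}
The probability that some interacting pair has $\max(\bm{d}_i,\bm{d}_j)\leq D/10$ is therefore
at most $N^2p\,\eu^{4-1.3D}\leq D\,\eu^{4-0.3D}\to0$. By P1 and symmetry,
$\bm{a}_{ij}\leq\kappa\,\bm{g}_{ij}/\max(\bm{d}_i,\bm{d}_j)$. Hence, with probability tending to one,
$\bm{a}_{ij}\leq10\kappa\,\bm{g}_{ij}/D$ for all $i\neq j$.

{\em Step 3: common neighbors are few.} Fix $\delta>0$ and let $k=\lceil\delta D\rceil$. For large
$N$ we have $\eu p<\delta$, and the probability that some two distinct agents share at least
$k$ other neighbors is at most
\begin{equation}
N^2\binom{N}{k}p^{2k}\leq N^2\left(\frac{\eu Dp}{k}\right)^k
\leq\left[\eu^2\left(\frac{\eu p}{\delta}\right)^{\delta}\right]^D\to0,
\end{equation}
because $p\to0$.

By Steps 2 and 3, $\bm{\theta}\leq\delta D\,(10\kappa/D)^2$ with probability tending to one. In that
case, (\ref{eq:theta}) gives $0\leq D\,\bm{e}_{ij}\leq100\kappa^2\delta/\mu^2$ for all $i\neq j$ in
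$\Omega$. Since $\delta$ is arbitrary, (\ref{eq:max}) follows. Finally,
$\hat{\bm{a}}_{ij}=\bm{e}_{ij}$ for non-interacting pairs, and $\P[\bm{N}_0=0]\leq p\to0$, so that
$\P[\F_0(\epsilon)=1]\to1$.
\end{IEEEproof}

\end{document}
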